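# Approximate Matrix Multiplication in Any Format with Nearly Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that approximates $XY^T$ with limited space must store its answer in some format. The usual choice is a pair of thin dense factors, which can be a poor description of a product of sparse matrices. We show that every format can be fitted almost optimally in the spectral norm, using little more space than the answer occupies. Let $X\in\mathbb R^{m_x\times n}$, $Y\in\mathbb R^{m_y\times n}$ and $m=m_x+m_y$, and let $\mathcal F$ be an arbitrary set of $2^b$ matrices. With $O(\log^3 m)$ passes and $\widetilde O(m+b)$ linear measurements of $XY^T$ in total, our algorithm finds a member of $\mathcal F$ whose spectral error is within a factor $O(\log\log m)$ of the best. For any fixed $\delta>0$, a constant factor is reached with $\widetilde O(m+bm^\delta)$ measurements. The standard method with comparable space guarantees only a factor $O(\sqrt m)$. Our main tool extracts a subspace from far fewer samples than its dimension, by differentiating a convex projection. The result is information-theoretic: it bounds sketch size, communication and the state of a streaming algorithm, while decoding searches over $\mathcal F$.

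## 1 Introduction

In approximate matrix multiplication (AMM) with limited space, the columns of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ arrive in pairs, and neither the inputs nor their product can be stored. The task is to find a short description of a matrix close to $XY^T$. We write $m=m_x+m_y$ and use $\|\cdot\|$ for the spectral norm. The $\widetilde O$ notation hides powers of $\log m$.

Early methods sampled or randomly combined the columns (Drineas, Kannan, and Mahoney 2006; Sarlós 2006). Co-occurring directions (COD) of Mroueh, Marcheret, and Goel (2017) keeps two factors $B_X,B_Y$ with $\ell$ columns and achieves
$$\|XY^T-B_XB_Y^T\|\le 2\|X\|_F\|Y\|_F/\ell .$$
Wan and Zhang (2021) and Luo et al. (2021) obtained such a bound much faster for sparse inputs. Their algorithm, sparse co-occurring directions (SCOD), uses the same $O(m\ell)$ space. With $O(\log m)$ passes, simultaneous iteration reduces the error to $O(\sigma_{\ell+1}(XY^T))$, which is the limit of the rank-$\ell$ format (Musco and Musco 2015).

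However, that format may itself be the obstacle. Let $H$ be an orthogonal $g\times g$ matrix with entries $\pm g^{-1/2}$. Then $H\otimes H=(H\otimes I)(I\otimes H)$ is described exactly by two factors with $2g^3$ non-zero entries. Every approximation of deficient rank has error at least $1$, and every approximation with $O(g^3)$ non-zero entries has error at least $1-o(1)$. If the product of a long stream is close to such a matrix, we would like to find the sparse factors. Other products call for butterfly, hierarchical or quantized formats.

To cover all of these, we call any known set $\mathcal F\subset\mathbb R^{m_x\times m_y}$ with $1\le|\mathcal F|\le 2^b$ a *format*, and define
$$\mathrm{OPT}=\min_{B\in\mathcal F}\|XY^T-B\| .$$
Writing down a member of $\mathcal F$ takes $b$ bits. Does finding a nearly optimal member take much more space?

For the Frobenius norm it does not, because $O(b)$ random measurements preserve the distances to all members. Fast algorithms are also known for the sparse format with Frobenius or entrywise error (Pagh 2013; Bringmann, Fischer, and Nakos 2026). But a Frobenius-optimal member can have spectral error $\Omega(\sqrt m)\,\mathrm{OPT}$, and testing all members by the power method takes $\widetilde O(2^bm)$ measurements.

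The closest work on general formats is that of Amsel et al. (2025). They show that $\widetilde\Theta(\sqrt b)$ matrix-vector products are necessary and sufficient for the Frobenius norm. Their lower bound also applies to spectral error, and it holds for butterfly matrices, where $b=\widetilde O(m)$. A method that records full matrix-vector products therefore records $\widetilde\Omega(m^{3/2})$ numbers for that format.

In this paper, we show that $\widetilde O(m+b)$ numbers suffice for every format. Our contributions are the following.

- We show that if a Gaussian distribution is concentrated near one of $2^b$ known subspaces of dimension $r$, then $\lceil b/r\rceil$ samples yield a subspace of dimension $O(r)$ that captures most of its variance. This needs only $O(b+r)$ measurements of the samples.
- We use this to compress simultaneous iteration. Given any subspace $V$, we approximate the product on $V$ with error $O(\mathrm{OPT})$, apart from a part whose range lies in a much smaller known subspace.
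- We combine these steps along a chain of subspaces. The result has error $O(\log\log m)\,\mathrm{OPT}$ and uses $\widetilde O(m+b)$ space, which is optimal up to polylogarithmic factors.

## 2 Preliminaries

In this section, we fix the model and recall the standard facts that we use.

### 2.1 Measurements and Space

A *measurement* is a number $\langle\Lambda,XY^T\rangle=\sum_{i=1}^nX_i^T\Lambda Y_i$, which one counter can accumulate during a pass. Our algorithms choose the matrices $\Lambda$ of each pass from their random bits and the earlier answers. This is the adaptive sensing model of Kacham and Woodruff (2023).

By *space* we mean the total number of measurements, since these are the only data kept about the input. Random bits are free. So are the time and scratch memory needed to derive the matrices $\Lambda$ and the output from the stored answers. Theorem 2 treats counters of finite precision.

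We replace the product by the symmetric $m\times m$ matrix
$$A=\begin{pmatrix}0&XY^T\\ YX^T&0\end{pmatrix},$$
and transform the members of $\mathcal F$ in the same way. Spectral distances are unchanged, and any real-valued affine function of $A$ costs one measurement. Fix $B^*\in\mathcal F$ with $\|A-B^*\|=\mathrm{OPT}$.

By enlarging $b$, we assume $b\ge\log_2m$. We also assume that $m$ exceeds a large constant, since otherwise we can measure every entry. For a subspace $V$, let $P_V$ be its orthogonal projector and let $P_V^\perp=I-P_V$.

### 2.2 Gaussian Sketches and Convex Projections

A *Gaussian sketch* with $s$ rows has independent $\mathcal N(0,1/s)$ entries. A sketch named $\Gamma$ acts on a matrix by treating it as one long vector. A sketch named $S$ acts by ordinary multiplication.

**Fact 1** (see Woodruff 2014). *There are constants $c,C>0$ such that the following hold for $0<\epsilon\le1$.*

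*(a) For fixed $x,y$, with probability at least $1-4e^{-cs\epsilon^2}$,*
$$|\langle\Gamma x,\Gamma y\rangle-\langle x,y\rangle|\le\epsilon\|x\|_2\|y\|_2 .$$

*(b) For a fixed matrix $F$ with $d$ columns and $s\ge Cd/\epsilon^2$, with probability at least $0.99$,*
$$(1+\epsilon)^{-1}F^TF\preceq F^TS^TSF\preceq(1+\epsilon)F^TF .$$

**Fact 2** (Gaussian integration by parts; Stein 1981). *Let $x,y\in\mathbb R^u$ be centered and jointly Gaussian, where $y$ has a non-singular covariance. For a Lipschitz map $f:\mathbb R^u\to\mathbb R^u$ with Jacobian $\nabla f$,*
$$\mathbb E\langle x,f(y)\rangle=\mathbb E\operatorname{tr}\big(\nabla f(y)\,\mathbb E[yx^T]\big).$$

The nearest-point map $\pi$ onto a compact convex set $K$ is $1$-Lipschitz. It is the gradient of the convex function $y\mapsto\max_{z\in K}(\langle y,z\rangle-\|z\|_2^2/2)$. Hence its Jacobian exists almost everywhere, is symmetric, and satisfies
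$$0\preceq\nabla\pi\preceq I. \tag{1}$$

## 3 Main Results

We first develop three subroutines, each built on the previous one. We then give the full algorithm and its guarantees, and count its space and passes. Proofs of the guarantees are in the appendix. Throughout, we use the unoptimized constants
$$\theta=10^{-4},\qquad\kappa=12/\theta,\qquad c_1=180/\theta^4 .$$

### 3.1 Tangent Subspaces

Simultaneous iteration returns the span of its samples, so it spends $mr$ numbers to find $r$ directions. We cannot afford this, but we will know a list of $2^b$ subspaces, one of which nearly contains the samples.

The samples may not identify that subspace, and Algorithm 1 does not try to. It denoises the samples and keeps the directions to which the denoiser is sensitive.

> **Algorithm 1: Tangent Subspace (TS)**
>
> **Input:** $\widetilde M\in\mathbb R^{m\times k}$ and a finite family $\mathcal U$ of subspaces of $\mathbb R^m$.
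>
> 1. Let $K$ be the convex hull of all $m\times k$ matrices that have Frobenius norm at most $1/\theta$ and whose columns lie in a single member of $\mathcal U$.
> 2. Let $\pi$ be the nearest-point map onto $K$ in the Frobenius norm. View $\nabla\pi(\widetilde M)$ as a $k\times k$ array of $m\times m$ blocks, indexed by pairs of columns.
> 3. Let $N$ be the average of the $k$ diagonal blocks, or $N=0$ if the Jacobian does not exist.
> 4. **Return** the span of the eigenvectors of $N$ with eigenvalue at least $1/2$.

**Lemma 1.** *Let $\mathcal U$ contain at most $2^b$ subspaces of dimension at most $r$. Let $rk\ge b$ and $\nu=\theta^3/(3\sqrt{rk})$. Suppose that $\Sigma\succeq0$ satisfies $\operatorname{tr}\Sigma\le1$, and that $\operatorname{tr}(P_U^\perp\Sigma)\le\theta^2$ for some $U\in\mathcal U$. Let $M$ have $k$ independent $\mathcal N(0,\Sigma/k)$ columns, and let $Z$ be an independent standard Gaussian matrix. Then $W=\mathrm{TS}(M+\nu Z,\mathcal U)$ satisfies*
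$$\mathbb E\dim W\le18r/\theta^4,\qquad\mathbb E\operatorname{tr}(P_W^\perp\Sigma)\le4\theta .$$

The matrix $M+\nu Z$ has $mk$ entries, but its distribution can be imitated from $O(rk)$ measurements of $M$.

**Lemma 2.** *Let $\mathbb E\|M\|_F^2\le1$. Let $\Gamma$ be a Gaussian sketch with $s=\lceil10^5/\nu^2\rceil$ rows and let $Z$ be standard Gaussian, with $M,\Gamma,Z$ independent. Put $h=\Gamma M$ and*
$$\widetilde M=\Gamma^Th+\sqrt{\max(\nu^2-\|h\|_2^2/s,\,0)}\;Z. \tag{2}$$
*The laws of $\widetilde M$ and $M+\nu Z$ are within total variation distance $0.01$.*

### 3.2 Compressed Simultaneous Iteration

Let $E\in\mathbb R^{m\times d}$ be a known affine function of $A$, and let $\eta>0$ be a target error. We seek a small subspace $W$ with $\|P_W^\perp E\|=O(\eta)$. We measure progress by
$$\Phi_p(W)=\frac1d\sum_{i=1}^d\left(\frac{\sigma_i(P_W^\perp E)}{\kappa\eta}\right)^{2p},$$
which cannot increase when $W$ grows.

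Algorithm 2 iterates with a sketched matrix, so each of its $k$ vectors costs about $d$ measurements rather than $m$. It replaces the usual final orthonormalization by TS.

> **Algorithm 2: Compressed Simultaneous Iteration (CSI)**
>
> **Input:** $E$, a subspace $W$, a family $\mathcal U$, an integer $r\ge1$ and an odd integer $p=2q+1$.
>
> 1. Set $k=\lceil b/r\rceil$ and $\nu=\theta^3/(3\sqrt{rk})$. Draw a Gaussian sketch $S$ with $\lceil Cp^2d\rceil$ rows.
> 2. Define $F=P_W^\perp E$ and $H=F^TS^TSF$, without measuring them.
> 3. Draw standard Gaussian $G_0\in\mathbb R^{d\times800}$ and $G\in\mathbb R^{d\times k}$. Obtain $H^q[G_0,G]$ by multiplying alternately by $SF$ and $(SF)^T$.
> 4. Measure $FH^qG_0$ and set $\hat\mu=\|FH^qG_0\|_F^2/400$. If $\hat\mu=0$, **return** $W$.
> 5. For $M=FH^qG/\sqrt{k\hat\mu}$, measure $h=\Gamma M$ and form $\widetilde M$ by (2).
> 6. Set $W'=\mathrm{TS}(\widetilde M,\{P_W^\perp U:U\in\mathcal U\})$.
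> 7. **Return** $W+W'$ if $\dim W'\le c_1r$, and $W$ otherwise.

**Lemma 3.** *Let $\mathcal U$ contain at most $2^b$ subspaces of dimension at most $r$, one of which satisfies $\|P_U^\perp E\|\le5\eta$. If $\Phi_p(W)>1$, then with probability at least $1/2$ the output $W^+$ of CSI satisfies $\Phi_p(W^+)\le\Phi_p(W)/2$.*

### 3.3 Error Localization

To obtain the family $\mathcal U$, we first find a member $\hat B$ that agrees with $B^*$ on a given subspace, up to $r$ large singular values. One pass of pairwise tests does this. Each candidate for $B^*$ then predicts where the remaining large error lies.

Let $n_0=\lceil40\log_2m\rceil$, and let $a$ be the least positive integer with $3^a\ge\log_2m$.

> **Algorithm 3: Error Localization (EL)**
>
> **Input:** a subspace $V$ with orthonormal basis $Q\in\mathbb R^{m\times d}$, $\eta>0$ and $L\ge1$.
>
> 1. If $d=0$, **return** any member of $\mathcal F$ and $\{0\}$. Otherwise set $L'=c_1an_0L$ and $r=\lfloor d/L'\rfloor$.
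> 2. For $B,B'\in\mathcal F$, let $R_{B,B'}=\sum_{i\le r+1}u_iv_i^T$, where $(u_i,v_i)$ are the leading singular vector pairs of $(B-B')Q$.
> 3. Measure $\Gamma(AQ)$ for a Gaussian sketch $\Gamma$ with $O(bL')$ rows.
> 4. Choose $\hat B\in\mathcal F$ such that $z=\Gamma((A-\hat B)Q)$ satisfies $\|z\|_2^2\le2\eta^2d$ and $|\langle z,\Gamma R_{B,B'}\rangle|\le2\eta(r+1)$ for all $B,B'$. Choose arbitrarily if there is none.
> 5. Set $E=(A-\hat B)Q$ and $W=\{0\}$. If $r=0$, **return** $\hat B,W$.
> 6. Let $U_B$ be the span of the top $r$ left singular vectors of $(B-\hat B)Q$, and let $\mathcal U=\{U_B:B\in\mathcal F\}$.
> 7. For $p=3,9,\dots,3^a$, repeat $n_0$ times: $W=\mathrm{CSI}(E,W,\mathcal U,r,p)$.
> 8. **Return** $\hat B,W$.

**Lemma 4.** *The output of EL always satisfies $\dim W\le\dim V/L$. If $\eta\ge\mathrm{OPT}$, then with probability at least $1-m^{-2}$,*
$$\|P_W^\perp(A-\hat B)P_V\|\le2\kappa\eta .$$

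### 3.4 Nested Directions

Repeating EL shrinks the unresolved subspace to zero after some number $J$ of levels. Adding up the errors of the levels would lose a factor $J$. If the subspaces are nested, the loss is only $O(\log J)$.

The output of EL need not lie inside its input. Algorithm 4 therefore inserts each new subspace into all the larger ones, and repeats the process $O(J)$ times. Since OPT is unknown, it tries several values of $\eta$ and compares the results with a power-method test like that of Wan and Zhang (2021).

> **Algorithm 4: Nested Directions (ND)**
>
> **Input:** $\mathcal F$ and an integer $1\le J\le\log_2m$.
>
> 1. Set $T=16J$, $\lambda=2m^{1/J}$ and $L=2T\lambda$.
> 2. Measure $\Gamma A$ with $O(b)$ rows, and set $\rho=\min_{B\in\mathcal F}\|\Gamma(A-B)\|_2$. If $\rho=0$, **return** a minimizer.
> 3. Run lines 4 to 6 in parallel for $\eta=2\rho,\rho,\rho/2,\dots$, ending with the first value that is at most $\rho/(2\sqrt m)$.
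> 4. Set $V_0^t=\mathbb R^m$ for all $t$, and $V_j^0=\{0\}$ for $1\le j\le J$.
> 5. For $t=0,\dots,T-1$:
>    - compute $(\hat B_j^t,W_{j+1}^t)=\mathrm{EL}(V_j^t,\eta,L)$ for all $0\le j<J$ in parallel;
>    - set $V_j^{t+1}=V_j^t+W_j^t+\dots+W_J^t$ for $1\le j\le J$.
> 6. Choose $B_\eta\in\mathcal F$ with $\|P^\perp_{W_{j+1}^t}(B_\eta-\hat B_j^t)P_{V_j^t}\|\le3\kappa\eta$ for all $j<J$ and $t<T$. Choose arbitrarily if there is none.
> 7. Draw a standard Gaussian $x\in\mathbb R^m$ and set $q=\lceil3\log_2m\rceil$. **Return** the $B_\eta$ that minimizes $\|(A-B_\eta)^qx\|_2$.

Our main result is the following.

**Theorem 1.** *Let $X,Y$ be arbitrary real matrices, let $|\mathcal F|\le2^b$, and let $1\le J\le\log_2m$. Algorithm 4 makes $O(J\log^2m)$ passes and takes $\widetilde O(m+bm^{1/J})$ measurements. With probability at least $1-1/m$, it outputs $B\in\mathcal F$ such that*
$$\|XY^T-B\|\le O(\log(2J))\cdot\min_{B'\in\mathcal F}\|XY^T-B'\| .$$
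*In particular, $J=\lfloor\log_2m\rfloor$ gives the factor $O(\log\log m)$ with $\widetilde O(m+b)$ measurements and $O(\log^3m)$ passes.*

The guarantee does not depend on exact real counters.

**Theorem 2.** *Suppose that the entries of $X,Y$ have magnitude at most $\beta\ge1$, and let $0<\tau\le1$. Then Theorem 1 holds with counters of $O(\log(mn\beta/\tau))$ bits, error $O(\log(2J))(\mathrm{OPT}+\tau)$ and success probability $1-2/m$. If the column pairs are divided among machines with shared randomness, each machine exchanges $\widetilde O(m+bm^{1/J})$ such counters with a coordinator.*

For sparse AMM, a natural format limits the non-zero entries of the factors instead of their columns.

**Corollary 1.** *Fix $1\le\ell\le m$ and a system of $w$-bit numbers. Consider all pairs $B_X,B_Y$ with such entries, any number of columns, and $\operatorname{nnz}(B_X)+\operatorname{nnz}(B_Y)\le m\ell$. With $O(\log^3m)$ passes and $\widetilde O(m\ell w)$ measurements, one can find a pair that minimizes $\|XY^T-B_XB_Y^T\|$ up to a factor $O(\log\log m)$, with probability at least $1-1/m$.*

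Indeed, at most $m\ell$ columns are non-zero, so listing the entries and their positions gives $b=O(m\ell(w+\log m))$. Up to rounding, this format contains every output of COD and SCOD. It also contains every rescaled column sample that fits in the same space, and every matrix with at most $m\ell/2$ non-zero entries.

### 3.5 Space and Pass Analysis

The bounds below hold for every $\eta$ and every outcome of the random choices. Consider one call of EL.

- Its line 3 takes one pass and $O(bL')=\widetilde O(bL)$ measurements.
- If $r\ge1$, then $r\ge d/(2L')$. Since $k\le1+b/r$, we have $rk\le dk\le m+2bL'$.
- A call of CSI takes $p+1$ passes. Its lines 3, 4 and 5 use $O(p^3dk)$, $O(m)$ and $O(rk)$ measurements, respectively.

The values of $p$ sum to $O(\log m)$, and each is used $n_0=O(\log m)$ times. Hence EL takes $O(\log^2m)$ passes and $\widetilde O(m+bL)$ measurements.

Algorithm 4 tries $O(\log m)$ values of $\eta$. For each it makes $JT=16J^2$ calls of EL, in $T$ consecutive groups, with $L=64Jm^{1/J}$. Its lines 2 and 7 add $O(\log m)$ passes and $O(b+m\log^2m)$ measurements. This proves the resource bounds of Theorem 1.

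### 3.6 Discussions

First, both terms in $\widetilde O(m+b)$ are needed. If $|\mathcal F|=2^b$ and the product belongs to $\mathcal F$, any finite approximation factor forces the algorithm to name it. Its final state therefore needs $b-O(1)$ bits, for every format.

For the term $m$, let two parties hold $x,y\in\{0,\dots,g\}^{m_x}$. Deciding whether all $|x_i-y_i|\le1$, or whether this fails at a single coordinate where $|x_i-y_i|=g$, takes $\Omega(m_x/g^2)$ bits of communication (Bar-Yossef et al. 2004). Let the parties contribute columns with product $\operatorname{diag}(x-y)$, and take $\mathcal F=\{0\}\cup\{\pm ge_ie_i^T\}_i$. Then $b=O(\log m)$ and $\mathrm{OPT}\le1$. With $g=\lceil\alpha\rceil+2$, an $\alpha$-approximation outputs $0$ exactly in the first case. Thus the number of passes times the number of bits is $\Omega(m/\alpha^2)$.

Second, adaptivity matters even for the classical format. Kacham and Woodruff (2023) prove that a $2$-approximate rank-one approximation in the spectral norm needs $\Omega(\log m/\log\log m)$ rounds, if each round takes $m^{2-\Omega(1)}$ measurements.

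Third, several ingredients have earlier sources.

- The pairwise tests in EL follow the minimum distance method of Yatracos (1985).
- Sketches are placed between the factors of a matrix power by Braverman et al. (2018), and Amsel et al. (2025) use a left sketch to simulate right queries.
- Bounding a convex denoiser by a Gaussian width is standard (Chandrasekaran and Jordan 2013). So is the use of the trace of its Jacobian as a count of degrees of freedom, which goes back to Stein (1981).
- Mohan et al. (2020) observed experimentally that the Jacobian of a trained denoiser resembles a projection onto a signal subspace.
- The dyadic step in Lemma 5 below is the classical argument for triangular truncation (Kwapień and Pełczyński 1970). The hypothesis of that lemma was suggested by the distance formula of Arveson (1975).

To our knowledge, the subspace guarantee of Lemma 1 and the space bound of Theorem 1 are new.

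## 4 Conclusions

We have shown that a matrix product can be fitted by any format of $b$ bits, within a factor $O(\log\log m)$ of the best spectral error, from $\widetilde O(m+b)$ measurements taken in polylogarithmically many passes. For $b\ge m$, finding a good description of the product thus requires retaining little more information than the description itself.

The method is not a practical substitute for SCOD. Its constants are large, it searches over $\mathcal F$, and its scratch memory is not counted. It remains open whether the factor $\log\log m$ is necessary at this space, and which formats allow efficient decoding.

## Appendix: Theoretical Analysis

### A.1 Proof of Theorem 1

Section 3.5 gives the resource bounds. For the error bound we need the following deterministic lemma.

**Lemma 5.** *Let $T=16J$. For $0\le t\le T$, let $\mathbb R^m=V_0^t\supseteq V_1^t\supseteq\dots\supseteq V_J^t=\{0\}$ have projectors $P_j^t$, and suppose that $V_j^t\subseteq V_j^{t+1}$ for $t<T$. If a symmetric matrix $D$ satisfies*
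$$\|(I-P_{j+1}^{t+1})DP_j^t\|\le\gamma\qquad(0\le j<J,\ 0\le t<T), \tag{3}$$
*then $\|D\|\le(4\lceil\log_2J\rceil+2)\gamma$.*

*One value of $\eta$ is good.* By Fact 1(a) and a union bound over $\mathcal F$, with probability at least $1-m^{-2}$ the sketch in line 2 preserves every $\|A-B\|_F$ within a factor $2$. Then
$$\mathrm{OPT}/2\le\rho\le2\sqrt m\,\mathrm{OPT}.$$
If $\rho=0$, the returned matrix equals $A$. Otherwise some value $\eta$ in line 3 lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. Fix this value.

*The subspaces satisfy the assumptions of Lemma 5.* The update in line 5 makes $V_j^t$ increasing in $t$ and keeps it decreasing in $j$. Put $d_j=m/\lambda^j$. We claim that $\dim V_j^t\le td_j/T$ for all $j\ge1$.

This is true at $t=0$. If it holds at time $t$, then Lemma 4 gives
$$\dim W_i^t\le d_{i-1}/L=d_i/(2T)\qquad(1\le i\le J).$$
Since $\lambda\ge2$, these bounds sum over $i\ge j$ to at most $d_j/T$. This proves the claim at time $t+1$. As $d_J=2^{-J}<1$, we conclude that $V_J^t=\{0\}$ for all $t$.

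*The matrix $B_\eta$ is accurate.* By Lemma 4, with probability at least $1-JTm^{-2}$,
$$\|P^\perp_{W_{j+1}^t}(A-\hat B_j^t)P_{V_j^t}\|\le2\kappa\eta\qquad(j<J,\ t<T). \tag{4}$$
Since $\|A-B^*\|\le\eta$, the matrix $B^*$ meets the condition in line 6. Hence the chosen $B_\eta$ meets it too.

Combine that condition with (4) and the inclusion $W_{j+1}^t\subseteq V_{j+1}^{t+1}$. This shows that $D=A-B_\eta$ satisfies (3) with $\gamma=5\kappa\eta$. Lemma 5 gives
$$\|A-B_\eta\|\le10\kappa(4\lceil\log_2J\rceil+2)\,\mathrm{OPT}. \tag{5}$$

*The final test loses a factor of at most $2$.* For a fixed unit vector $u$ and $0<\delta<1$, Lemma 2 of Wan and Zhang (2021) and rotational invariance give
$$\Pr\big[|u^Tx|\le\delta\|x\|_2/\sqrt{em}\big]\le\delta .$$
Apply this with $\delta=m^{-2}$ to a dominant eigenvector of each of the $O(\log m)$ residuals $D$ tested in line 7. Except with probability $O(m^{-2}\log m)$, all of them satisfy
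$$\|D\|/2\le m^{-3/q}\|D\|\le\big(\|D^qx\|_2/\|x\|_2\big)^{1/q}\le\|D\| .$$
The output therefore has at most twice the error in (5). The total failure probability is $O(m^{-2}\log^2m)\le1/m$. ∎

### A.2 Proof of Lemma 1

Write $\hat M=\pi(M+\nu Z)$ and $M_0=\pi(M)$. We first show that $\hat M$ is close to $M$.

Each function $Z\mapsto\|P_{U'}Z\|_F$ with $U'\in\mathcal U$ is $1$-Lipschitz and has mean at most $\sqrt{rk}$. Gaussian concentration and the maximal inequality for sub-Gaussian variables give
$$\omega:=\mathbb E\max_{R\in K}\langle Z,R\rangle=\frac1\theta\,\mathbb E\max_{U'\in\mathcal U}\|P_{U'}Z\|_F\le\frac{\sqrt{rk}+\sqrt{2b}}\theta\le\frac{3\sqrt{rk}}\theta. \tag{6}$$
In particular, $\nu\omega\le\theta^2$.

Scaling $P_UM$ down to norm $1/\theta$, if necessary, gives a point of $K$. Since $\max(z-1/\theta,0)\le\theta z^2/4$ for all $z\ge0$,
$$\|M-M_0\|_F^2\le\|P_U^\perp M\|_F^2+\theta^2\|M\|_F^4/16 .$$
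We have $\mathbb E\|P_U^\perp M\|_F^2=\operatorname{tr}(P_U^\perp\Sigma)\le\theta^2$. Because $M$ is centered Gaussian, $\mathbb E\|M\|_F^4\le3(\operatorname{tr}\Sigma)^2\le3$. Thus $\mathbb E\|M-M_0\|_F^2\le2\theta^2$.

Expanding the inequality $\|M+\nu Z-\hat M\|_F^2\le\|M+\nu Z-M_0\|_F^2$ gives
$$\|M-\hat M\|_F^2\le\|M-M_0\|_F^2+2\nu\langle Z,\hat M-M_0\rangle .$$
The matrix $M_0$ is independent of $Z$, and $\hat M\in K$. Therefore
$$\mathbb E\|M-\hat M\|_F^2\le2\theta^2+2\nu\omega\le4\theta^2. \tag{7}$$

We now apply Fact 2 twice, with $f=\pi$ and $y=M+\nu Z$. For $x=M$, the cross-covariance is block diagonal with $k$ blocks equal to $\Sigma/k$. For $x=Z$, it is $\nu I$. Hence
$$\mathbb E\langle M,\hat M\rangle=\mathbb E\operatorname{tr}(N\Sigma),\qquad\mathbb E\langle Z,\hat M\rangle=\nu k\,\mathbb E\operatorname{tr}N .$$
By the first identity, the Cauchy–Schwarz inequality and (7),
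$$\mathbb E\operatorname{tr}((I-N)\Sigma)=\mathbb E\langle M,M-\hat M\rangle\le2\theta .$$
By the second identity and (6),
$$\mathbb E\operatorname{tr}N\le\frac{\omega}{\nu k}\le\frac{9r}{\theta^4} .$$
Finally, (1) implies $0\preceq N\preceq I$ almost surely. The definition of $W$ then gives $\dim W\le2\operatorname{tr}N$ and $P_W^\perp\preceq2(I-N)$. Both claims follow. ∎

### A.3 Proof of Lemma 2

Condition on $M$ and view it as a vector $v$. If $v=0$, the two laws coincide. Otherwise put $u=v/\|v\|_2$ and $\chi=\|\Gamma u\|_2^2$, so that $\mathbb E\chi=1$ and $\operatorname{Var}\chi=2/s$. Set
$$\nu_0^2=\|h\|_2^2/s=\chi\|v\|_2^2/s .$$

The matrix $\Gamma(I-uu^T)$ is independent of $\Gamma u$. Given $\Gamma u$, we therefore have
$$\Gamma^Th\sim\mathcal N\big(\chi v,\ \nu_0^2(I-uu^T)\big).$$
If $\nu_0\le\nu$, it follows that $\widetilde M\sim\mathcal N(\chi v,\ \nu^2I-\nu_0^2uu^T)$. This law differs from $\mathcal N(v,\nu^2I)$ only in the coordinate along $u$.

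In that coordinate, first raise the standard deviation from $\nu'=(\nu^2-\nu_0^2)^{1/2}$ to $\nu$. The wider density is at least $\nu'/\nu$ times the narrower one, so this costs at most $1-\nu'/\nu\le\nu_0^2/\nu^2$ in total variation. Moving the mean then costs at most $|\chi-1|\,\|v\|_2/\nu$. The conditional distance is thus at most
$$\nu_0^2/\nu^2+|\chi-1|\,\|v\|_2/\nu .$$
This bound holds trivially when $\nu_0>\nu$. Averaging over $\Gamma u$ and $M$ bounds the total variation distance by
$$\frac1{s\nu^2}+\sqrt{\frac2{s\nu^2}}\le0.01 .\qquad∎$$

### A.4 Proof of Lemma 3

Rescale so that $\kappa\eta=1$, and write $\phi=\operatorname{tr}((F^TF)^p)=d\,\Phi_p(W)>d$. Let $\Pi$ be the projector onto $P_W^\perp U$. In the decomposition
$$F=P_W^\perp P_UE+P_W^\perp P_U^\perp E,$$
the range of the first term lies in $P_W^\perp U$. Hence
$$\|(I-\Pi)F\|\le5/\kappa. \tag{8}$$

*The sketch and the normalization.* By Fact 1(b), with probability at least $0.99$,
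$$(1+1/p)^{-1}F^TF\preceq H\preceq(1+1/p)F^TF. \tag{9}$$
Put $\Sigma_0=FH^{p-1}F^T$ and $\mu=\operatorname{tr}\Sigma_0=\operatorname{tr}(F^TFH^{p-1})$. Monotonicity of eigenvalues and (9) give
$$\phi/e\le\operatorname{tr}H^p\le e\phi,\qquad\tfrac12\operatorname{tr}H^p\le\mu\le2\operatorname{tr}H^p. \tag{10}$$
Given $S$, the variable $\hat\mu/2$ has mean $\mu$ and variance at most $2\mu^2/800$. By Chebyshev's inequality, $\mu\le\hat\mu\le3\mu$ with probability at least $0.99$.

Fix $S$ and $G_0$ for which both events hold. The columns of $M$ are then independent $\mathcal N(0,\Sigma/k)$ vectors, where $\Sigma=\Sigma_0/\hat\mu$ and $\operatorname{tr}\Sigma\le1$.

*Lemma 1 applies.* By Hölder's inequality and $\operatorname{tr}H^p>d/e$,
$$\operatorname{tr}H^{p-1}\le(d/\operatorname{tr}H^p)^{1/p}\operatorname{tr}H^p\le e\operatorname{tr}H^p\le2e\mu .$$
Together with (8) and $\kappa=12/\theta$, this yields
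$$\operatorname{tr}((I-\Pi)\Sigma)=\frac{\|(I-\Pi)FH^q\|_F^2}{\hat\mu}\le\frac{25\operatorname{tr}H^{p-1}}{\kappa^2\hat\mu}\le\frac{50e}{\kappa^2}\le\theta^2 .$$
By Lemma 1, two applications of Markov's inequality, and Lemma 2, with probability at least $0.79$ we have
$$\dim W'\le c_1r,\qquad\operatorname{tr}(P_{W'}^\perp\Sigma)\le40\theta. \tag{11}$$
In this case the output is $W^+=W+W'$.

*The potential drops.* We use the trace inequality
$$0\preceq H_1\preceq H_2\quad\Longrightarrow\quad\operatorname{tr}H_1^p\le\operatorname{tr}(H_1H_2^{p-1}). \tag{12}$$
To prove it, write $H_1=H_2^{1/2}RH_2^{1/2}$ with $0\preceq R\preceq I$. Let $u_i$ be an orthonormal eigenbasis of $R^{1/2}H_2R^{1/2}$, which has the same eigenvalues as $H_1$. The vectors $w_i=R^{1/2}u_i$ have norm at most $1$, so Jensen's inequality gives $(w_i^TH_2w_i)^p\le w_i^TH_2^pw_i$. Summing over $i$ gives $\operatorname{tr}H_1^p\le\operatorname{tr}(RH_2^p)=\operatorname{tr}(H_1H_2^{p-1})$.

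Let $F_+=P_{W^+}^\perp E=P_{W^+}^\perp F$. Then
$$F_+^TF_+\preceq F^TP_{W'}^\perp F\preceq(1+1/p)H .$$
Apply (12) with $H_1=F_+^TF_+$ and $H_2=(1+1/p)H$, and then use (11) and (10):
$$\operatorname{tr}\big((F_+^TF_+)^p\big)\le e\operatorname{tr}(F^TP_{W'}^\perp FH^{p-1})=e\hat\mu\operatorname{tr}(P_{W'}^\perp\Sigma)\le e\cdot6e\phi\cdot40\theta\le\frac\phi2 .$$
All the required events hold together with probability at least $0.77$. ∎

### A.5 Proof of Lemma 4

The case $d=0$ is trivial. Otherwise there are at most $an_0$ calls of CSI, and each adds at most $c_1r$ dimensions. Hence $\dim W\le c_1an_0r\le d/L$.

Now assume $\eta\ge\mathrm{OPT}$. Put $r'=r+1\le d$ and $\epsilon=\frac12\sqrt{r'/d}$. Then $\epsilon\le1/2$ and $\epsilon^{-2}\le4L'$. Each test matrix $R$ in line 2 has Frobenius norm $\sqrt{r'}$ and nuclear norm $r'$.

Write $E_B=(A-B)Q$. We apply Fact 1(a) with a union bound over at most $2^{3b}+2^b$ pairs of vectors. With $O(bL')$ rows, the following hold with probability at least $1-m^{-3}$, for all $B\in\mathcal F$ and all tests $R$:
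$$\tfrac12\|E_B\|_F^2\le\|\Gamma E_B\|_2^2\le\tfrac32\|E_B\|_F^2,\qquad|\langle\Gamma E_B,\Gamma R\rangle-\langle E_B,R\rangle|\le\frac{r'\|E_B\|_F}{2\sqrt d}. \tag{13}$$

We have $\|E_{B^*}\|_F\le\eta\sqrt d$ and $|\langle E_{B^*},R\rangle|\le\eta r'$. By (13), $B^*$ meets the conditions in line 4, so the chosen $\hat B$ meets them too. Applying (13) to $\hat B$ gives
$$\|E\|_F\le2\eta\sqrt d,\qquad|\langle E,R\rangle|\le3\eta r'\ \text{ for every test }R. \tag{14}$$
Take $R=R_{B^*,\hat B}$. Since $(B^*-\hat B)Q=E-E_{B^*}$,
$$r'\,\sigma_{r+1}\big((B^*-\hat B)Q\big)\le\langle E-E_{B^*},R\rangle\le4\eta r' .$$
If $r=0$, this gives $\|E\|\le5\eta$ and we are done. Otherwise it gives $\|P_{U_{B^*}}^\perp E\|\le5\eta$, so the family $\mathcal U$ satisfies the assumption of Lemma 3.

We show that $\Phi_p(W)\le1$ after the calls with exponent $p$. Initially $\Phi_1(\{0\})\le4/\kappa^2\le1$ by (14). Suppose that $\Phi_{p/3}(W)\le1$ when the calls with exponent $p$ begin. Then
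$$\Phi_p(W)\le d^2\,\Phi_{p/3}(W)^3\le m^2 ,$$
so $\lceil2\log_2m\rceil$ halvings suffice.

Call a step successful if $\Phi_p$ is already at most $1$ or is halved. By Lemma 3, each step is successful with probability at least $1/2$, given the past. By the Azuma–Hoeffding inequality, at least $n_0/4\ge10\log_2m$ steps are successful, except with probability $e^{-n_0/8}\le m^{-7}$.

Thus, with probability at least $1-m^{-3}-am^{-7}\ge1-m^{-2}$, the final subspace has $\Phi_p(W)\le1$ for $p=3^a\ge\log_2m$. It follows that
$$\|P_W^\perp(A-\hat B)P_V\|=\|P_W^\perp E\|\le d^{1/(2p)}\kappa\eta\le2\kappa\eta .\qquad∎$$

### A.6 Proof of Lemma 5

Let $u$ be a unit eigenvector with $|u^TDu|=\|D\|$. For fixed $j$, the differences $P_j^{t+1}-P_j^t$ are mutually orthogonal projectors, and they vanish for $j=0$. Hence
$$\sum_{t<T}\sum_{j=0}^J\|(P_j^{t+1}-P_j^t)u\|_2^2\le J .$$
Fix a time $t$ at which the numbers $\delta_j=\|(P_j^{t+1}-P_j^t)u\|_2$ satisfy $\sum_j\delta_j^2\le J/T=1/16$.

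For $0\le j<J$, define
$$u_j=(P_j^t-P_{j+1}^t)u,\qquad u_j'=(P_j^{t+1}-P_{j+1}^{t+1})u .$$
Each family is an orthogonal decomposition of $u$. Their partial sums satisfy $\|\sum_{i<j}(u_i-u_i')\|_2=\delta_j$. Since $D$ is symmetric,
$$u^TDu=\sum_{i\le j}u_i^TDu_j+\sum_{i<j}u_i^TDu_j .$$
Replace each left factor $u_i$ by $u_i'$. The two sums change by at most $\|D\|\sum_j\delta_{j+1}\|u_j\|_2$ and $\|D\|\sum_j\delta_j\|u_j\|_2$, respectively. By the Cauchy–Schwarz inequality, each change is at most $\|D\|/4$. Therefore
$$\frac{\|D\|}2\le\Big|\sum_j(u_j')^TDu_j\Big|+2\,\Big|\sum_{i<j}(u_i')^TDu_j\Big|. \tag{15}$$

Let $\mathcal I,\mathcal J$ be non-empty index sets with $h=\max\mathcal I\le\min\mathcal J$. The vector $\sum_{i\in\mathcal I}u_i'$ is orthogonal to $V_{h+1}^{t+1}$, and $\sum_{j\in\mathcal J}u_j$ lies in $V_h^t$. By (3),
$$\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}(u_i')^TDu_j\Big|\le\gamma\Big(\sum_{i\in\mathcal I}\|u_i'\|_2^2\Big)^{1/2}\Big(\sum_{j\in\mathcal J}\|u_j\|_2^2\Big)^{1/2}. \tag{16}$$
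Taking $\mathcal I=\mathcal J=\{j\}$ and summing over $j$ bounds the first term on the right of (15) by $\gamma$.

Group the pairs $i<j$ by the most significant binary digit at which they differ. There are at most $\lceil\log_2J\rceil$ groups. Each group is a union of rectangles $\mathcal I\times\mathcal J$ with $\max\mathcal I<\min\mathcal J$, one for each common prefix. Within a group, the sets $\mathcal I$ are disjoint, and so are the sets $\mathcal J$. By (16) and the Cauchy–Schwarz inequality, each group contributes at most $\gamma$.

Substituting into (15) gives $\|D\|/2\le(1+2\lceil\log_2J\rceil)\gamma$. ∎

### A.7 Proof of Theorem 2

Apply Gram–Schmidt orthogonalization to the measurement matrices in the order in which they are chosen, and skip any that depend linearly on earlier ones. The original answers can be recovered from the new ones, and no pass is added. We may therefore assume that the matrices $\Lambda_1,\Lambda_2,\dots\in\mathbb R^{m_x\times m_y}$ are orthonormal. In particular, there are at most $m^2$ of them.

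Let $\tau'=\tau/m^2$. Consider an ideal run of Algorithm 4 on the matrix $XY^T+\tau'G$, where $G$ is an independent standard Gaussian matrix. By Markov's inequality, $\|\tau'G\|_F\le\tau$ except with probability $m^{-2}$. Theorem 1 and the triangle inequality then bound the error with respect to $XY^T$ by $O(\log(2J))(\mathrm{OPT}+\tau)$. By rotational invariance, the $i$-th answer in this run, given the past, has law
$$\mathcal N\big(\langle\Lambda_i,XY^T\rangle,\ \tau'^2\big).$$

In the actual run, round every term $X_j^T\Lambda_iY_j$ to a multiple of $\Delta=\tau'/(nm^4)$, and keep the sum of the rounded terms in a counter. Each term has magnitude at most $m\beta^2$, so $O(\log(mn\beta/\tau))$ bits suffice. Whenever the $i$-th answer is needed, use this counter plus $\tau'g_i$. Here $g_i$ is a standard Gaussian reserved for that answer in the algorithm's randomness.

Given the same past, the means of the actual and ideal answers differ by at most $n\Delta=\tau'/m^4$. Their total variation distance is therefore at most $m^{-4}$. Summing over all answers shows that the two outputs are within total variation distance $m^{-2}$. The failure probability is at most $1/m+2/m^2\le2/m$.

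In the distributed setting, each pass becomes one round. Every machine sends its rounded partial sums to the coordinator, which returns the totals. All machines then derive the next measurement matrices locally. ∎
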